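# Asymptotics in Multiple Testing with Overlapping Samples: a Sharp Distribution-Free Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** For equicorrelated normal statistics, the familywise error rate (FWER) of Bonferroni's procedure was first bounded asymptotically by $\alpha(1-\rho)$ and later shown to vanish. Beyond normality it need not vanish. We ask how large it can remain when the correlation comes from shared data. Let each statistic be a sum of i.i.d. errors over an arbitrary subsample, and let $\bar\rho$ be the average correlation. We prove that the FWER is at most $1-e^{-\alpha(1-\bar\rho)}+o(1)$, uniformly over all error distributions, sample sizes and patterns of overlap. No moment or tail condition is needed. Student and Pareto errors attain the bound, so $n(1-\bar\rho)$ is the sharp distribution-free effective number of tests. For samples with a common core we give finite-sample bounds, and we find the exact order of the remainder when $1/\rho$ is an integer. If every test uses a fixed fraction of one data set, the FWER tends to zero for every error distribution. These results also yield step-down procedures with larger cutoffs than Holm's.

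***Keywords.*** Familywise error rate, Multiple testing under dependence, Overlapping samples, Effective number of tests, Holm's method.

## 1 Introduction

Test statistics are often correlated because they reuse observations. Treatments share a control arm, studies share participants, and subgroup analyses draw repeatedly on one data set. The design then determines the correlations, whatever the error distribution may be. It is natural to ask how much the design alone says about the familywise error rate (FWER).

For normal statistics the effect of correlation is well understood. Das and Bhandari (2021) bounded the limiting Bonferroni FWER by $\alpha(1-\rho)$ under equicorrelation $\rho$. Dey and Bhandari (2023) showed that the limit is zero, and Dey (2024a) treated step-down procedures. Datta and Dey (2025) and Hiltunen and Rho (2026) have since proposed corrected procedures for this normal model. For overlapping subgroups, Wang (2026) calibrates tests by Gaussian approximation and the bootstrap. Applied work often replaces $n$ by a heuristic *effective number of tests* computed from the correlations (Cheverud, 2001; Nyholt, 2004; Shi et al., 2012).

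The work closest to ours is Dey (2024b). It studies $X_i=\sqrt{1-\rho}\,Z_i+\sqrt\rho\,U$ with non-normal $Z_i$ and $U$, obtains a zero limit for light-tailed $Z_i$, and proposes Pareto variables as a source of positive limits. This suggests our question:

> How large can the limit be when the shared and the private parts of the statistics are made of the same noise?

The answer brings back the bound of Das and Bhandari, which the zero-limit theorems had superseded. For sums over overlapping samples with average correlation $\bar\rho$, we show that

$$FWER_{Bon}\le 1-e^{-\alpha(1-\bar\rho)}+o(1)\le \alpha(1-\bar\rho)+o(1),$$

where the $o(1)$ depends only on the number of hypotheses. Heavy-tailed errors attain the first bound. To our knowledge, no sharp bound of this kind was known for arbitrary errors, even under equicorrelation.

Section 2 sets up the model. Section 3 treats samples with a common core, and Section 4 proves the main theorem for arbitrary overlaps. Section 5 turns to step-down procedures. Section 6 gives numerical values, and Section 7 concludes.

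Throughout, $K^{-1}(u)=\inf\{y:K(y)\ge u\}$ for a cdf $K$. Thus $Y\sim K$ satisfies $\mathbb P(Y<K^{-1}(u))\le u\le\mathbb P(Y\le K^{-1}(u))$.

## 2 Preliminaries

### 2.1 The Overlapping Samples Framework

Let $Y_1,Y_2,\dots$ be i.i.d. real random variables with an arbitrary cdf $K$. A *design* is a list $S_1,\dots,S_n$ of finite nonempty index sets, of sizes $N_i=|S_i|$. The test statistics are

$$X_i=\mu_i+\frac1{\sqrt{N_i}}\sum_{j\in S_i}Y_j,\qquad 1\le i\le n.$$

Put

$$\rho_{ik}=\frac{|S_i\cap S_k|}{\sqrt{N_iN_k}},\qquad \bar\rho=\frac1{n^2}\sum_{i,k=1}^n\rho_{ik}.$$

If $K$ has finite positive variance, then $\rho_{ik}$ is the correlation of $X_i$ and $X_k$. We do not assume this. Both $K$ and the design may change with $n$.

A *common-core design* with parameter $\rho\in(0,1)$ has $N_i=N$ for all $i$. Each $S_i$ consists of a core $S_0$ of size $\rho N$, together with indices used by no other test. The statistics then have the form $\sqrt{1-\rho}\,Z_i+\sqrt\rho\,U$ of Dey (2024b), where $U$ is the normalized sum over the core.

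### 2.2 The Multiple Testing Problem

We test $H_{0i}:\mu_i=0$ against $H_{1i}:\mu_i>0$ at familywise level $\alpha\in(0,1)$. Let $F_i^\star$ be the null cdf of $X_i$, and let $P_i=1-F_i^\star(X_i-)$ be the exact $p$-value. We write $\mathcal A$ for the set of true nulls and $\mathbb P_0$ for probability under the global null.

A *tail event of $S$* is an event $\{\sum_{j\in S}Y_j\in J\}$, where $J=(c,\infty)$ or $J=[c,\infty)$. For $i\in\mathcal A$ and $p\in(0,1)$, the event $\{P_i\le p\}$ is a tail event of $S_i$ with probability at most $p$.

### 2.3 The Bonferroni Procedure

Bonferroni's procedure rejects $H_{0i}$ when $P_i\le\alpha/n$. Hence

$$FWER_{Bon}=\mathbb P\Big(\min_{i\in\mathcal A}P_i\le\alpha/n\Big)\le\mathbb P_0\Big(\min_{i\le n}P_i\le\alpha/n\Big),$$

and an upper bound under the global null holds under every configuration. We record the normal benchmark for comparison.

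**Theorem 2.1** (Das and Bhandari, 2021; Dey and Bhandari, 2023). *For equicorrelated normal statistics with $\rho\in(0,1)$, we have $\limsup_n FWER_{Bon}\le\alpha(1-\rho)$, and in fact $FWER_{Bon}\to0$.*

We shall use the inequalities of Cantelli and Kolmogorov, and the elementary estimate

$$0\le e^{-\lambda}-(1-\lambda/L)_+^L\le 1/L\qquad(\lambda\ge0,\ L\in\mathbb N).\tag{1}$$

We also need Harris's inequality.

**Theorem 2.2** (Harris, 1960; Esary et al., 1967). *Let two events be determined by finitely many independent real random variables. If both are increasing in these variables, or both are decreasing, then the probability of their intersection is at least the product of their probabilities.*

## 3 Bonferroni FWER under Equicorrelation

### 3.1 A Finite-Sample Upper Bound

**Theorem 3.1.** *Consider a common-core design with $\rho=a/(a+b)$, where $a,b$ are coprime positive integers. For every $K$, every $n\ge1$ and every $p\in(0,1)$,*

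$$\mathbb P_0\Big(\min_iP_i\le p\Big)\le 1-\{1-(1-\rho)p\}^n+R_n,$$

*where $R_n=a/(n+a)$ if $b=1$, and $R_n=a\,n^{-1/b}$ if $b\ge2$.*

The proof rests on the following observation.

**Lemma 3.1.** *Let $A_1,\dots,A_n$ be conditionally independent given a random vector $u$, each with conditional probability $h(u)$. Suppose that $0\le g\le h$, that $0\le r\le1$, and that $g(u)\ge r(u)$ whenever $h(u)>g(u)$. Then*

$$\mathbb P\Big(\bigcup_iA_i\Big)\le1-(1-\mathbb Eg)^n+\mathbb E(1-r)^n.$$

**Proof of Lemma 3.1.** We have $(1-h)^n\ge(1-g)^n-(1-r)^n$. This is clear where $h=g$, and elsewhere the right side is nonpositive. Take expectations and apply Jensen's inequality to $(1-g)^n$. ∎

**Proof of Theorem 3.1.** Since $\rho N$ is an integer, $a+b$ divides $N$. Split the core into $a$ blocks and each private part into $b$ blocks, all of size $N/(a+b)$. The block sums are i.i.d., so we may write them as one nondecreasing function of independent uniform variables.

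Let $u\in(0,1)^a$ be the uniforms of the core, and let $v\in(0,1)^b$ be those of the first private part. The event $A_1=\{P_1\le p\}$ is symmetric and increasing in the $a+b$ coordinates of $(u,v)$. Put

$$h(u)=\mathbb P(A_1\mid u),\qquad g(u)=\mathbb P(A_1,\ \max v>\max u\mid u).$$

By symmetry, $\mathbb Eg=\frac b{a+b}\mathbb P(A_1)\le(1-\rho)p$.

Suppose $h(u)>g(u)$. Then $(u,v)\in A_1$ for some $v$ with $\max v\le\max u$. By monotonicity, $(u,v')\in A_1$ for every $v'\in(\max u,1)^b$. Therefore $g(u)\ge r(u):=(1-\max u)^b$. Finally,

$$\mathbb E(1-r)^n=a\int_0^1(1-q^b)^n(1-q)^{a-1}\,dq.$$

This equals $a/(n+a)$ when $b=1$. It is always at most $a\int_0^\infty e^{-nq^b}dq\le a\,n^{-1/b}$. Lemma 3.1 completes the proof. ∎

The same lemma handles two-sided comparisons with a control in a balanced experiment. No symmetry of the errors is needed.

**Theorem 3.2.** *Let $X_i=\mu_i+V_i-V_0$, where $V_0,\dots,V_n$ are i.i.d. with any distribution. Let $P_i$ be the exact $p$-value based on $|X_i|$. Then, for every $n\ge1$ and $p\in(0,1)$,*

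$$\mathbb P_0\Big(\min_iP_i\le p\Big)\le1-(1-p/2)^n+\frac2{n+1}.$$

**Proof of Theorem 3.2.** Write $V_0=q(u)$ and $V_1=q(v)$, with $q$ nondecreasing and $u,v$ independent uniforms. Let $A_1=\{P_1\le p\}$ and $h(u)=\mathbb P(A_1\mid u)$. Put $d(u)=\min(u,1-u)$ and $g(u)=\mathbb P(A_1,\ d(v)<d(u)\mid u)$. Exchanging $u$ and $v$ shows that $\mathbb Eg\le p/2$.

Suppose $h(u)>g(u)$ and $u\ge1/2$. Then some $v\in[1-u,u]$ gives a rejection. Every $v'<1-u$ satisfies $q(u)-q(v')\ge q(u)-q(v)\ge0$, so it also gives a rejection. Since $d(v')<d(u)$ for such $v'$, we get $g(u)\ge d(u)$. The case $u<1/2$ is symmetric. Now apply Lemma 3.1 with $r=d$, noting that $\mathbb E(1-d)^n\le2/(n+1)$. ∎

### 3.2 Sharpness of the Bound

**Theorem 3.3.** *Fix $N$ and $\rho$ in a common-core design. Let $K$ be a fixed continuous cdf with a regularly varying right tail, such as a Student or Pareto distribution. If $np_n\to\lambda\in(0,\infty)$, then*

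$$\mathbb P_0\Big(\min_iP_i\le p_n\Big)\to1-e^{-\lambda(1-\rho)}.$$

*In particular, $FWER_{Bon}\to1-e^{-\alpha(1-\rho)}$ under the global null.*

**Proof of Theorem 3.3.** Let $T_k=Y_1+\dots+Y_k$. Such a $K$ is subexponential. Hence, for fixed $k$ and $u$,

$$\mathbb P(T_k>x-u)\sim k\{1-K(x)\}\qquad(x\to\infty)$$

(Foss et al., 2013, Chapter 3). Choose $c_n$ with $\mathbb P(T_N>c_n)=p_n$, so that $c_n\to\infty$. Given that the core sum equals $u$, the tests reject independently, each with probability $h_n(u)=\mathbb P(T_{(1-\rho)N}>c_n-u)$. The display gives $nh_n(u)\to\lambda(1-\rho)$. Apply bounded convergence to $(1-h_n)^n$. ∎

Next we consider the worst case for each $n$. Take any design with all $N_i=N$, and let $Y_j$ be Bernoulli$(s)$, where $1-(1-s)^N=\alpha/n$. Test $i$ rejects exactly when its sample contains a one. So, under the global null,

$$FWER_{Bon}=1-(1-\alpha/n)^{|S_1\cup\dots\cup S_n|/N}.\tag{2}$$

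Let $W_n(\alpha,\rho)$ be the supremum of $FWER_{Bon}$ over all $K$ and all common-core designs with parameter $\rho$.

**Theorem 3.4.** *For every rational $\rho\in(0,1)$,*

$$1-\Big(1-\frac\alpha n\Big)^{\rho+n(1-\rho)}\le W_n(\alpha,\rho)\le1-\Big(1-\frac{\alpha(1-\rho)}n\Big)^n+R_n.\tag{3}$$

*If $1/\rho$ is an integer, there is a constant $c=c(\alpha,\rho)>0$ such that, for all large $n$,*

$$c\,n^{-\rho/(1-\rho)}\le W_n(\alpha,\rho)-\big(1-e^{-\alpha(1-\rho)}\big)\le2\,n^{-\rho/(1-\rho)}.$$

**Proof of Theorem 3.4.** The bounds (3) follow from (2) and Theorem 3.1. For $\rho=1/m$ we have $a=1$ and $b=m-1$, so the last upper bound follows from (1) and (3).

For the last lower bound, take $N=m$ and $r=(\rho/n)^{1/(m-1)}$. Let $Y_j$ take the values $m,1,0$ with probabilities $s$, $(1-s)r$, $(1-s)(1-r)$, where

$$(1-s)^m(1-r^m)=1-\alpha/n.$$

Such an $s\in(0,1)$ exists for large $n$, because $r^m=\rho r/n=o(1/n)$. A test rejects exactly when its sample contains the value $m$ or consists only of ones. Under the global null, therefore,

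$$\begin{aligned}1-FWER_{Bon}&=(1-s)^{1+n(m-1)}\big[1-r\{1-(1-\rho/n)^n\}\big]\\&=(1-\alpha/n)^{\rho+n(1-\rho)}\exp\big\{\rho(1-\rho)r-(1-e^{-\rho})r+o(r)\big\}\\&\le e^{-\alpha(1-\rho)}\exp\{-\rho^2r/2+o(r)\}.\end{aligned}$$

The last step uses $1-e^{-\rho}\ge\rho-\rho^2/2$. Since $r$ is a constant multiple of $n^{-\rho/(1-\rho)}$, the claim follows. ∎

**Remark 1.** Some link between the shared and private parts is necessary. In the model $\sqrt{1-\rho}\,Z_i+\sqrt\rho\,U$, take $U$ bounded and the $Z_i$ standardized Student variables. The argument of Theorem 3.3 then gives the limit $1-e^{-\alpha}$ for every $\rho$.

Equal weights on the observations also matter. If $U$ and the $Z_i$ are all Bernoulli$(\alpha/n)$ and $\rho<1/2$, then test $i$ rejects exactly when $Z_i=1$. The rejections are then independent.

**Remark 2.** The sufficient condition for a positive limit in Dey (2024b, Theorem 3.4) requires $\lim_nF^n(C\sqrt n)<1$ for some $C>0$, where $F$ is the cdf of $Z_i$. Finite variance forces this limit to equal one. We have therefore proved Theorem 3.3 directly.

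## 4 Limiting Bonferroni FWER under Arbitrary Overlap

### 4.1 The Universal Bound

In a general design there is no common factor to condition on, and the sample sizes may be unequal and unbounded. The bound nevertheless persists. The following is our main result.

**Theorem 4.1.** *There is an absolute constant $p_\star\in(0,1)$ such that, for every design, every $K$ and every $p\in(0,p_\star]$,*

$$\mathbb P_0\Big(\min_iP_i\le p\Big)\le1-e^{-np(1-\bar\rho)}+\frac{5+2np}{\{\log(1/p)\}^{1/14}}.\tag{4}$$

*Consequently, for $n\ge1/p_\star$ and under any configuration of true and false nulls,*

$$FWER_{Bon}\le1-e^{-\alpha(1-\bar\rho)}+7(\log n)^{-1/14}.$$

We shall construct one event of small probability that carries, on average, at least a fraction $\bar\rho-o(1)$ of the rejection probability of each test. The union bound counts this event once for every test, while the FWER counts it only once.

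For $\eta\in(0,1)$, define

$$t=54\,\eta^{-5/2},\qquad p_0=\min\Big\{(2t^4)^{-2t^2/\eta},\ (\eta/9)^2e^{-3t^2/\eta}\Big\}.$$

As $\eta\to0$, we have $\log(1/p_0)=O(\eta^{-6}\log(1/\eta))$. So there is an absolute constant $\eta_0\in(0,1)$ such that $\exp(-\eta^{-7})<p_0$ for all $\eta\le\eta_0$. We set $p_\star=\exp(-\eta_0^{-7})$.

The first lemma says that a rare large sum requires either one extreme observation or a large value of a standardized score. The same score serves all cutoffs and all comparable sample sizes. Truncation at quantiles and change of measure are classical tools for such estimates; see, for example, Hahn and Klass (1997). Keller and Klein (2019) prove results in a related spirit for rare halfspaces of the discrete cube.

**Lemma 4.1.** *Given $K$, $\eta$ and an integer $M\ge1$, there are a number $y_+$ and a bounded nondecreasing function $\xi$ satisfying*

$$\mathbb P(Y_1>y_+)\le\frac1{t^2M},\qquad\mathbb E\xi(Y_1)=0,\qquad\mathbb E\xi(Y_1)^2\le\frac1M,$$

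*with the following property. Let $\eta M\le N\le M/\eta$, and let $A=\{Y_1+\dots+Y_N\in J\}$ be a tail event with $\mathbb P(A)<p_0$. If real numbers $y_1,\dots,y_N\le y_+$ have their sum in $J$, then*

$$\sum_{j=1}^N\xi(y_j)>\eta t/2.$$

**Proof of Lemma 4.1.** Put $y_+=K^{-1}(1-1/(t^2M))$, so that

$$\mathbb P(Y_1>y_+)\le\frac1{t^2M}\le\mathbb P(Y_1\ge y_+).$$

Write $\nu=N/M\in[\eta,1/\eta]$. If numbers $y_j$ as in the statement exist, then $Ny_+\in J$, and hence

$$\mathbb P(A)\ge\mathbb P(Y_1\ge y_+)^N.\tag{5}$$

We distinguish three cases. They depend only on $K$, $\eta$ and $M$.

*Case 1: $M<2t^2$.* The right side of (5) is at least $(2t^4)^{-2t^2/\eta}\ge p_0$. So no such $y_j$ exist, and we may take $\xi=0$.

In the remaining cases $M\ge2t^2$. Put $y_-=K^{-1}(t^2/M)\le y_+$. Then $\mathbb P(Y_1\le y_-)\ge t^2/M$, and

$$\mathbb P(Y_1\ge y_-)^N\ge(1-t^2/M)^N\ge e^{-2\nu t^2}.\tag{6}$$

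*Case 2: $y_-=y_+$.* By (6), the right side of (5) is again at least $p_0$. We take $\xi=0$.

*Case 3: $y_-<y_+$.* Define

$$\psi(y)=\min\{y_+,\max(y_-,y)\},\qquad\xi(y)=\frac{\psi(y)-\mathbb E\psi(Y_1)}{\sqrt{M\operatorname{Var}\psi(Y_1)}}.$$

The variable $\psi(Y_1)$ takes the values $y_-$ and $y_+$ with probabilities at least $t^2/M$ and $1/(t^2M)$, respectively. In particular, its variance is positive. Since $\mathbb E\xi(Y_1)^2=1/M$, these two probabilities force $|\xi(y_-)|\le1/t$ and $|\xi(y_+)|\le t$. Thus

$$-1/t\le\xi\le t.$$

We may therefore define a probability measure $\mathbb Q$ with density $\prod_{j\le N}\{1+t\xi(Y_j)\}$ with respect to $\mathbb P$. Under $\mathbb Q$ the $Y_j$ are still i.i.d. The sum $\sum_{j\le N}\xi(Y_j)$ has mean $\nu t$ and variance at most $\nu(1+t^2)\le2\nu t^2$.

Let $D=\{\sum_{j\le N}\xi(Y_j)>\nu t/2\}$. Cantelli's inequality gives

$$\mathbb Q(D)\ge\frac{\nu}{\nu+8}\ge\frac\eta9.$$

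By the Cauchy–Schwarz inequality,

$$\mathbb Q(D)^2\le\mathbb P(D)\,(1+t^2/M)^N\le\mathbb P(D)\,e^{\nu t^2}.$$

Both $D$ and $\{\min_{j\le N}Y_j\ge y_-\}$ are increasing events. Theorem 2.2 and (6) now give

$$\mathbb P\Big(D\cap\Big\{\min_{j\le N}Y_j\ge y_-\Big\}\Big)\ge(\eta/9)^2e^{-3\nu t^2}\ge p_0.\tag{7}$$

Suppose that $\sum_j\xi(y_j)\le\nu t/2$. On the event in (7) we would have

$$\sum_jY_j\ge\sum_j\psi(Y_j)>\sum_j\psi(y_j)\ge\sum_jy_j.$$

Here the first inequality uses $Y_j\ge y_-$, and the last uses $y_j\le y_+$. That event would then be contained in $A$, contradicting $\mathbb P(A)<p_0$. Hence $\sum_j\xi(y_j)>\nu t/2\ge\eta t/2$. ∎

We now construct the common event. The averaging over rotations below is an instance of the cycle method of Katona (1972).

**Lemma 4.2.** *For each finite nonempty index set $B$ there is an event $E$ with $\mathbb P(E)\le\eta$ and the following property. For every finite $S$ with $|S|\ge\eta|B|$, and every tail event $A$ of $S$ with $\mathbb P(A)<p_0$,*

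$$\mathbb P(A\cap E)\ge\Big(\frac{|S\cap B|}{|S|}-\eta\Big)\mathbb P(A).$$

**Proof of Lemma 4.2.** Apply Lemma 4.1 with $M=|B|$. Put $x=3\eta^{-1/2}$ and

$$E=\Big\{\max_{j\in B}Y_j>y_+\Big\}\cup\Big\{\sum_{j\in B}\xi(Y_j)>x\Big\}.$$

The inequalities of Boole and Chebyshev give $\mathbb P(E)\le t^{-2}+x^{-2}\le\eta$.

Let $N=|S|$ and $\ell=|S\cap B|$. There is nothing to prove unless $\ell/N>\eta$, and in that case $\eta M\le N\le M/\eta$. Relabel the indices so that $S=\{1,\dots,N\}$ and $S\cap B=\{1,\dots,\ell\}$.

A *run* is a nonempty stretch of consecutive terms of a sequence. Call a run of observations *large* if it contains a value above $y_+$, or if the sum of $\xi$ over it exceeds $3x$.

*Step 1: on $A$ there is a short large run.* Let $m=\lceil2/\eta\rceil\le3/\eta$. Cut $Y_1,\dots,Y_N$ into at most $m$ runs, each of length at most $\lceil N/m\rceil$. On $A$, either some $Y_j$ exceeds $y_+$, or Lemma 4.1 gives

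$$\sum_{j\le N}\xi(Y_j)>\eta t/2=27\eta^{-3/2}\ge3xm.$$

In both cases one of these runs is large.

*Step 2: a large run often lies in $S\cap B$.* For $0\le r<N$, let $C_r$ be the event that $(Y_{r+1},\dots,Y_{r+\ell})$ contains a large run, with indices read modulo $N$. A given run of length $w$ appears in at least $\ell-w+1$ of these $N$ sequences. By Step 1, on $A$ at least $\ell-N/m$ of the events $C_r$ occur. Cyclic shifts preserve both $A$ and the law of $(Y_1,\dots,Y_N)$. Therefore

$$\mathbb P(A\cap C_0)=\frac1N\sum_{r=0}^{N-1}\mathbb P(A\cap C_r)\ge\Big(\frac\ell N-\frac\eta2\Big)\mathbb P(A).\tag{8}$$

*Step 3: the rest of $B$ rarely cancels it.* List the observations of $B$, beginning with $Y_1,\dots,Y_\ell$. Let $D'$ be the event that the sum of $\xi$ over every run in this list exceeds $-x$. If $D'$ fails, some partial sum of $\xi$ along the list has absolute value at least $x/2$. Kolmogorov's inequality shows that this has probability at most $4/x^2\le\eta/2$. Since $A$ and $D'$ are increasing, Theorem 2.2 gives

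$$\mathbb P(A\setminus D')\le\frac\eta2\,\mathbb P(A).\tag{9}$$

On $C_0\cap D'$, either some observation in $B$ exceeds $y_+$, or some run in the list has $\xi$-sum above $3x$. In the second case the parts of the list before and after that run each contribute more than $-x$, so $\sum_{j\in B}\xi(Y_j)>x$. Thus $C_0\cap D'\subseteq E$. Subtracting (9) from (8) proves the lemma. ∎

Lemma 4.2 gives a bound that is linear in the levels of the tests. A further use of Harris's inequality turns it into the sharp exponential one.

**Lemma 4.3.** *Let $\eta\le\eta_0$ and $0<p\le\exp(-\eta^{-7})$, and let $B$ be finite and nonempty. Put $\beta_i=|S_i\cap B|/N_i$ if $N_i\ge\eta|B|$, and $\beta_i=0$ otherwise. Then*

$$\mathbb P_0\Big(\min_iP_i\le p\Big)\le1-e^{-\lambda}+5\sqrt\eta,\qquad\text{where }\lambda=p\sum_{i=1}^n(1-\beta_i+\eta).$$

**Proof of Lemma 4.3.** Let $A_i=\{P_i\le p\}$, and take $E$ from Lemma 4.2. The numbers $a_i=\mathbb P_0(A_i\setminus E)$ satisfy $\sum_ia_i\le\lambda$ and $a_i\le p\le\eta$.

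Let $L=\lceil\eta^{-1/2}\rceil\le2\eta^{-1/2}$. Distribute the indices among $L$ groups, always adding the next index to a group whose current total of $a_i$ is smallest. Each group ends with total at most $\lambda/L+\eta$. Since $\mathbb P(E)\le\eta$, the probability that some $A_i$ in a given group occurs is at most $\lambda/L+2\eta$.

The event that no $A_i$ in a given group occurs is decreasing. By Theorem 2.2 and (1),

$$\mathbb P_0\Big(\bigcap_iA_i^c\Big)\ge\Big(1-\frac\lambda L-2\eta\Big)_+^L\ge\Big(1-\frac\lambda L\Big)_+^L-2L\eta\ge e^{-\lambda}-5\sqrt\eta.\qquad∎$$

**Proof of Theorem 4.1.** Put $\eta=\{\log(1/p)\}^{-1/7}\le\eta_0$. Let $\beta_{ik}$ be the value of $\beta_i$ in Lemma 4.3 when $B=S_k$. If $\eta\le N_i/N_k\le1/\eta$, then

$$\rho_{ik}=\sqrt{\beta_{ik}\beta_{ki}}\le\tfrac12(\beta_{ik}+\beta_{ki}).$$

Otherwise $\rho_{ik}\le\{\min(N_i,N_k)/\max(N_i,N_k)\}^{1/2}<\sqrt\eta$. Averaging over all pairs gives $n^{-2}\sum_{i,k}\beta_{ik}\ge\bar\rho-\sqrt\eta$. So some $k$ satisfies

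$$\frac1n\sum_{i=1}^n\beta_{ik}\ge\bar\rho-\sqrt\eta.$$

Lemma 4.3 with $B=S_k$ then has $\lambda\le np(1-\bar\rho)+2np\sqrt\eta$. Since $1-e^{-\lambda}$ is increasing and 1-Lipschitz on $[0,\infty)$, this proves (4). The choice $p=\alpha/n$ gives the second assertion. ∎

**Remark 3.** In a common-core design, $\bar\rho=\rho+(1-\rho)/n$. Theorem 3.3 therefore shows that the leading term in Theorem 4.1 is best possible. Theorem 3.4 shows that the remainder cannot be replaced by $O(n^{-c})$ for any absolute constant $c>0$. We make no claim that the exponent $1/14$ is optimal.

**Remark 4.** For equal-tailed two-sided tests, apply Theorem 4.1 at level $\alpha/2$ to both $(Y_j)$ and $(-Y_j)$. Their Bonferroni FWER is at most $\alpha(1-\bar\rho)+14(\log n)^{-1/14}$.

### 4.2 Zero Limit and Exact Limits for Pooled Designs

Lemma 4.3 says more when the design is known in more detail.

**Theorem 4.2.** *Let $n\ge1/p_\star$, $\eta=(\log n)^{-1/7}$ and $T=|S_1\cup\dots\cup S_n|$.*

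*(i) If $N_i\ge\eta T$ for every $i$, then $FWER_{Bon}\le6(\log n)^{-1/14}$ for every $K$.*

*(ii) Suppose that all $N_i=N$, and that the sets $S_i\setminus B$ are pairwise disjoint for some nonempty $B$ with $|B|\le N/\eta$. Then, under the global null,*

$$0\le\sup_KFWER_{Bon}-\big(1-e^{-\alpha T/(nN)}\big)\le6(\log n)^{-1/14}.$$

**Proof of Theorem 4.2.** We use Lemma 4.3 with $p=\alpha/n$. For (i), take $B=\bigcup_iS_i$. Then every $\beta_i=1$, so $\lambda=\alpha\eta$. For (ii), we have $\sum_i(1-\beta_i)=\sum_i|S_i\setminus B|/N\le T/N$, so $\lambda\le\alpha T/(nN)+\eta$. The lower bound follows from (2). ∎

Part (i) is a zero-limit theorem with no assumption on the errors. It covers, for example, subgroup analyses in which every subgroup contains a fixed fraction of the data. In the setting of part (ii), the worst-case effective number of tests is $T/N$, the total sample size divided by the sample size of one test.

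**Remark 5.** The correlation matrix does not determine the limit, even for a given $K$. Index the observations by $\mathbb F_2^d$, and take $S_v=\{z:v\cdot z=1\}$ for each $v\neq0$. All off-diagonal correlations equal $1/2$, and Theorem 4.2(i) gives the limit zero for every $K$. A common-core design with the same correlation matrix and Student errors has the limit $1-e^{-\alpha/2}$.

## 5 FWER of Step-down Procedures

A step-down procedure with cutoffs $u_1\le\dots\le u_n$ rejects hypotheses in increasing order of their $p$-values, and stops at the first $i$ with $P_{(i)}>u_i$. Holm (1979) takes $u_i=\alpha/(n-i+1)$. If $n_0=|\mathcal A|\ge1$, the first true null in the ordering has rank at most $n-n_0+1$. As in Holm's argument, it follows that

$$FWER\le\mathbb P\Big(\min_{i\in\mathcal A}P_i\le u_{n-n_0+1}\Big).\tag{10}$$

**Theorem 5.1.** *Consider any sequence of designs with $\limsup_n\bar\rho<1$, and put*

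$$p_n=\frac{-\log(1-\alpha)}{n(1-\bar\rho)}.$$

*The step-down procedure with $u_i=\max\{p_n,\alpha/(n-i+1)\}$ has $FWER\le\alpha+o(1)$, uniformly over $K$ and over all configurations. Conversely, let $\gamma>1$. In the setting of Theorem 3.3, any step-down procedure with $u_1\ge\gamma p_n$ has $\liminf_nFWER>\alpha$ under the global null.*

**Proof of Theorem 5.1.** The cutoff in (10) is $\max\{p_n,\alpha/n_0\}$. If it equals $\alpha/n_0$, use Boole's inequality. Otherwise use (4), noting that $np_n$ is bounded and $1-e^{-np_n(1-\bar\rho)}=\alpha$.

For the converse, the FWER under the global null is at least $\mathbb P_0(\min_iP_i\le\gamma p_n)$. By Theorem 3.3 this tends to $1-(1-\alpha)^\gamma>\alpha$. ∎

With correlation $1/2$, Holm's cutoffs can be enlarged without any asymptotics.

**Theorem 5.2.** *Put $\kappa=1$ for a common-core design with $\rho=1/2$, and $\kappa=2$ for the two-sided comparisons of Theorem 3.2. Let*

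$$v(j)=\frac1j\max\Big\{\alpha,\ 2\alpha-\frac{2\kappa}{j+1}\Big\}.$$

*The step-down procedure with $u_i=v(n-i+1)$ has $FWER\le\alpha$ for every $n$, every error distribution and every configuration.*

**Proof of Theorem 5.2.** Regard $v$ as a continuous function of real $j\ge1$. The second entry of the maximum is the larger when $\alpha>2\kappa/(j+1)$. In that range

$$v'(j)=-\frac2{j^2}\Big\{\alpha-\frac{\kappa(2j+1)}{(j+1)^2}\Big\}<0.$$

Elsewhere $v(j)=\alpha/j$. So $v$ is decreasing, and (10) applies with cutoff $v(n_0)$.

If $v(n_0)=\alpha/n_0$, use Boole's inequality. Otherwise apply Theorem 3.1 or Theorem 3.2 to the $n_0$ true nulls. This bounds the FWER by $n_0v(n_0)/2+\kappa/(n_0+1)=\alpha$. ∎

## 6 Numerical Illustration and Discussion

Table 1 evaluates the two bounds in (3). The entries come directly from the formulas.

**Table 1.** Lower and upper bounds on the worst-case Bonferroni FWER $W_n(0.05,\rho)$, rounded to four decimals.

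| $\rho$ | $n=100$ | $n=1000$ | $n=10000$ | Limit |
|---|---|---|---|---|
| $1/3$ | 0.0330, 0.1328 | 0.0328, 0.0644 | 0.0328, 0.0428 | 0.0328 |
| $1/2$ | 0.0249, 0.0346 | 0.0247, 0.0257 | 0.0247, 0.0248 | 0.0247 |
| $3/4$ | 0.0128, 0.0415 | 0.0125, 0.0154 | 0.0124, 0.0127 | 0.0124 |

For $\rho=1/2$ and a thousand tests, the worst case over all distributions is located to within $0.001$. The first cutoff in Theorem 5.2 is then $1.96$ times Holm's.

For $\rho=1/3$ the upper bound improves on $\alpha$ only when there are several thousand tests. Theorem 3.4 shows that this slower rate of convergence is real. The remainder in Theorem 4.1 is much larger still. It establishes uniform convergence, but it is not a numerical guarantee at practical values of $n$.

Our results also bear on two heuristic corrections. Under equicorrelation, the number $n-(n-1)\rho$ used by Shi et al. (2012) equals $1+n(1-\bar\rho)$. By Theorem 5.1, it is asymptotically the sharp distribution-free effective number for overlapping sums. The Cheverud–Nyholt number $1+n^{-1}\sum_{i,k}(1-\rho_{ik}^2)$ is at least $n(1-\bar\rho)$. It is therefore asymptotically valid in the setting of Theorem 5.1, though in general conservative.

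## 7 Concluding Remarks

When correlation arises from sums over shared i.i.d. observations, Bonferroni's procedure asymptotically leaves at least a fraction $\bar\rho$ of its level unused. This holds for every error distribution and every pattern of overlap. Heavy-tailed errors in a common-core design attain the bound $1-e^{-\alpha(1-\bar\rho)}$. If each test uses a fixed fraction of the whole data set, asymptotically none of the level is used.

Three questions remain open:

- What is the optimal uniform remainder in Theorem 4.1?
- What is the exact order of the remainder in Theorem 3.4 for general $\rho$?
- Does the bound survive Studentization? Our proofs use monotonicity in each observation, which the $t$ statistic lacks.
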